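# Clone-censor-weight without strict positivity: optimal rates, a criterion for the bootstrap, and finite-sample inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meah et al. (2026) proved that clone-censor-weight (CCW) estimators are consistent and can be bootstrapped when adherence and non-censoring probabilities stay away from zero. We remove this restriction and strengthen both conclusions. The error of CCW is governed by one explicit functional of the weights. With known weights, the resulting bound has a universal constant and is minimax optimal for every design and horizon. The same rate holds when the weights are fitted by pooled regression. For fitted weights, the bootstrap of a survival probability is consistent if and only if the weight lies in the domain of attraction of the normal law. Finally, we construct a bootstrap interval that accounts for weight estimation and has guaranteed coverage at every sample size. Its length has the optimal order whatever the tails of the weights. When the weights have finite variance, it is asymptotically no longer than the usual bootstrap interval or the doubly robust Wald interval.

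## 1 Introduction

An emulated trial (Hernán and Robins, 2016) often compares strategies that cannot be told apart at baseline. The CCW method (Cain et al., 2010) assigns a copy of every patient to each strategy, stops following a copy when it deviates, and reweights the copies that remain. Meah et al. (2026) identified the target of this procedure and proved its consistency. They also proved asymptotic normality and bootstrap validity for Z-estimated weights, and verified their conditions for pooled regressions with bounded features.

These theorems assume strict positivity, so the weights are bounded. That assumption fails as soon as an unbounded covariate enters a logistic treatment model. The guarantees are also pointwise and asymptotic. In simulations with rare events, Oganisian (2026) reports coverage as low as 62% for nominal 95% bootstrap intervals.

The closest later work is Overgaard and Pedersen (2026). They identify the CCW estimand under a minimal support condition. For weights with second moments, they derive the influence function and a sandwich variance, which they compare with the bootstrap under regularity conditions.

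For a single treatment decision, Ma and Wang (2020) and Heiler and Kazak (2021) study inference under regularly varying tails. For a sample mean, the link between the bootstrap and normal attraction is due to Athreya (1987), Giné and Zinn (1989) and Hall (1990). For known importance weights, error bounds and minimax rates are given by Wang et al. (2017), Chatterjee and Diaconis (2018) and Ma et al. (2022), and finite-sample intervals by Waudby-Smith et al. (2024).

This paper makes three contributions.

1. We find the rate of the untruncated CCW estimator for arbitrary weight tails, with known or fitted weights (Theorems 1 and 3).
2. We give a necessary and sufficient condition for its bootstrap, with no regular variation assumption (Theorem 4).
3. We replace asymptotic validity by validity at every sample size, with estimated weights and no first-order loss in length (Theorem 5). We know of no earlier interval with these properties, even for one treatment decision.

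Section 2 sets up the framework. Section 3 treats consistency and Section 4 treats inference. Section 5 gives examples. The proofs are in the appendices.

## 2 Setting

### 2.1 General notations

We observe $n$ independent copies of
$$O=(X_0,A_0,\ C_1,Y_1,X_1,A_1,\ \dots,\ C_\tau,Y_\tau,X_\tau).$$
The covariates $X_s$ are Euclidean and the treatments $A_s$ take finitely many values. The variables $C_s$ and $Y_s$ indicate natural censoring and the event, with $Y_0=C_0=0$. Follow-up stops when either equals one. A patient is *at risk* at $s$ if $Y_s=C_s=0$.

Let $H_s=(\overline X_s,\overline A_{s-1})$. For patients at risk, $p^A_s(a\mid H_s)$ is the probability of treatment $a$, and $p^C_{s+1}(A_s,H_s)$ is the probability that $C_{s+1}=0$. Let $T$ be the observed event time, with $T=\infty$ if no event is observed. Let $\mathcal G_t$ be the σ-field of the record up to and including $C_t$.

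We write $\mathbb P_n$ for the empirical measure and $\mathbb E[\xi;B]$ for $\mathbb E[\xi 1_B]$.

### 2.2 Interventions and weights

For a stochastic intervention $q$, put
$$L_t=\prod_{s<t,\ \text{at risk at }s}\frac{q_s(A_s\mid H_s)}{p_s^A(A_s\mid H_s)}\,\frac{1\{C_{s+1}=0\}}{p^C_{s+1}(A_s,H_s)},\qquad L=L_\tau .$$
This is the usual CCW weight, frozen after the event and set to zero after censoring.

Let $\Gamma_s$ indicate adherence at time $s$ to a set $\Omega$ of admissible trajectories. The *natural* intervention for $\Omega$ conditions $p^A_s$ on $\Gamma_s=1$. Its treatment factor is $\Gamma_s$ divided by the conditional probability of adherence. Every nonzero factor of a natural weight is therefore at least one.

### 2.3 Causal inference framework

We replace the two strict positivity assumptions of Meah et al. by the following one.

**Assumption 1 (Support).** Almost surely, for patients at risk at $s$ with $L_s>0$, the inequality $q_s(a\mid H_s)>0$ implies $p^A_s(a\mid H_s)\,p^C_{s+1}(a,H_s)>0$.

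Then $(L_t)$ is a mean-one $(\mathcal G_t)$-martingale. The measure $d\mathbb Q=L\,d\mathbb P$ is the law in which treatment follows $q$, censoring is removed, and the other transitions are unchanged (Robins, 1986; Overgaard and Pedersen, 2026). Our target is
$$S(t)=\mathbb Q(T>t).$$
It is the counterfactual survival curve under consistency, sequential ignorability and conditionally independent censoring. These causal assumptions play no other role below. We write $F=1-S$ and $h_s=\mathbb Q(T=s\mid T\ge s)$.

**Definition (Rate).** Let $r_n\in(0,1]$ be the unique solution of
$$r_n=\mathbb E\Big[L\min\Big(1,\frac{L}{nr_n}\Big)\Big].$$

The right side is continuous and nonincreasing in $r_n$, so the solution exists and is unique. Set $M_n=nr_n$ and $\sigma_n=\sqrt n\,r_n$. The definition gives
$$\mathbb E[L;L>M_n]\le r_n,\qquad \mathbb E[L^2;L\le M_n]\le\sigma_n^2,\qquad \mathbb E[\min(1,L/M_n)^2]\le 1/n. \tag{1}$$
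Since $1=\mathbb EL\le r_n+\sigma_n$, we have $\sigma_n\ge1/2$. Dominated convergence gives $r_n\to0$. Also $\sigma_n^2=\mathbb E[L\min(L,M_n)]\to\mathbb EL^2$. Thus $r_n$ has order $n^{-1/2}$ exactly when $\mathbb EL^2<\infty$.

## 3 Consistency without strict positivity

### 3.1 Definition of the estimators

The CCW estimator is the weighted Kaplan–Meier curve
$$\hat S(t)=\prod_{s\le t}(1-\hat h_s),\qquad \hat h_s=\frac{\mathbb P_n[L_s1\{T=s\}]}{\mathbb P_n[L_s1\{T\ge s\}]}, \tag{2}$$
with $0/0=1$. This is the estimator of Meah et al., including their convention for empty risk sets.

For fitted weights we use their pooled regressions. Consider the natural interventions for two sets $\Omega_0,\Omega_1$, and mark quantities of arm $j$ with a superscript $j$. There are three regression blocks, $k\in\{0,1,C\}$.

- In block $j\in\{0,1\}$, the response is $U^j_s=\Gamma^j_s$, and $\mathcal F^j_s$ is the σ-field of the record before $A_s$. We put $V_s^j=1$ if the patient is at risk, has followed $\Omega_j$ so far, and is not structurally certain to adhere at $s$.
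- In block $C$, the response is $U^C_s=1\{C_{s+1}=0\}$, and $\mathcal F^C_s$ is the σ-field of the record before $C_{s+1}$. We put $V^C_s=1$ if the patient is at risk.

Otherwise $V^k_s=0$. A block that is not needed is dropped. The features $Z^k_s$ are known $\mathcal F^k_s$-measurable vectors. For $\eta=(\eta^k)_k\in\mathbb R^d$, let $p^k_s(\eta)=g_k(Z_s^{k\top}\eta^k)$, where $g_k(z)$ is $e^z/(1+e^z)$ or $\exp(-e^z)$.

**Assumption 2 (Weight model).** For some $\eta_0$, we have $\mathbb P(U^k_s=1\mid\mathcal F^k_s)=p^k_s(\eta_0)$ on $\{V^k_s=1\}$.

**Assumption 3 (Nondegeneracy).** The matrices $\mathbb E\sum_sV^k_sZ^k_sZ_s^{k\top}$ are finite and positive definite, and $S^j(\tau-1)>0$ for $j=0,1$.

Assumption 2 implies Assumption 1. Compared with the pooled regression result of Meah et al., we have dropped strict positivity, bounded features and compactness of the parameter set.

Define
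$$L^j_t(\eta)=\prod_{s<t}\ \prod_{k\in\{j,C\}:\,V^k_s=1}\frac{U^k_s}{p^k_s(\eta)}.$$
The fitted estimator $\hat S^j$ is (2) with weights $L^j_s(\hat\eta)$, where $\hat\eta^k$ maximizes $\mathbb P_n\ell^k$ and $\ell^k$ is one patient's pooled Bernoulli log-likelihood. If a maximizer fails to exist or is not unique, we use zero. An omitted argument means $\eta=\eta_0$.

### 3.2 Consistency results

A *design* consists of $q$, the law of $X_0$, the treatment and censoring probabilities, and the covariate transitions of survivors. Let $\mathcal P$ be the class of laws with a given design and arbitrary conditional event probabilities. Let $\mathbb P^\circ$ be its member with no events, with associated $\mathbb Q^\circ$ and $r_n^\circ$.

**Theorem 1.** *Suppose that the weights are known.*

1. *Under Assumption 1, for all $n$, $\tau$ and $x>0$,*
$$\mathbb P\Big(\max_{t\le\tau}|\hat S(t)-S(t)|>x\,r_n\Big)\le 18/x .$$
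2. *If $\mathbb P^\circ$ satisfies Assumption 1, then $r_n\le2r_n^\circ$ throughout $\mathcal P$. Every estimator $\tilde S$, even one that knows the design, satisfies*
$$\sup_{\mathbb P\in\mathcal P}\mathbb P\big(|\tilde S(\tau)-S(\tau)|\ge r_n^\circ/8\big)\ge0.3 .$$

**Corollary 2.** *Let the design and the horizon vary with $n$, with $\mathbb P^\circ$ satisfying Assumption 1. The following are equivalent:*

1. *CCW with known weights is consistent uniformly over $t$ and $\mathcal P$;*
2. *some estimator is consistent in this sense;*
3. *$L/n\to0$ in $\mathbb Q^\circ$-probability.*

In all remaining limit statements, the law and the horizon are fixed.

**Theorem 3.** *Under Assumptions 2 and 3, the fitted estimators satisfy*
$$\max_{t\le\tau}|\hat S^j(t)-S^j(t)|=O_{\mathbb P}(r_n^j).$$
*In particular, they are consistent with no condition on the tails of the weights.*

These results are proved in Appendix A.

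## 4 Bootstrap-based inference

Fix $w_t\ge0$ with $\sum_tw_t=1$, and let
$$\Delta=\sum_tw_t\{S^1(t)-S^0(t)\}.$$
This covers survival differences and, after rescaling, differences in restricted mean survival time. Let $\hat\Delta$ be the fitted CCW estimator. For contrasts we put $r_n=\max(r_n^0,r_n^1)$.

### 4.1 The usual bootstrap

A star denotes an estimator recomputed, weights included, after resampling patients with replacement. We write $\mathbb P^*$ and $\mathbb E^*$ for conditioning on the data.

A nonnegative variable $\xi$ belongs to the domain of attraction of the normal law, written $\xi\in\mathrm{DAN}$, if $x\mapsto\mathbb E[\xi^2;\xi\le x]$ is slowly varying at infinity.

**Theorem 4.** *Let Assumptions 2 and 3 hold, and let $\mathsf Z$ be standard normal.*

1. *If $L^0,L^1\in\mathrm{DAN}$, there is a bounded deterministic sequence $\nu_n$ such that, for every bounded continuous $\varphi$,*
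$$\mathbb E\varphi\Big(\frac{\hat\Delta-\Delta}{r_n}\Big)-\mathbb E\varphi(\nu_n\mathsf Z)\to0,\qquad \mathbb E^*\varphi\Big(\frac{\hat\Delta^*-\hat\Delta}{r_n}\Big)-\mathbb E\varphi(\nu_n\mathsf Z)\xrightarrow{\mathbb P}0 .$$
*If both weights are square integrable, this holds with $n^{-1/2}$ in place of $r_n$ and a constant $\sigma_\Delta$ in place of $\nu_n$.*

2. *Suppose $0<h^j_s<1$ for all $s$. Then*
$$\sup_x\big|\mathbb P^*\{\hat S^{j*}(\tau)-\hat S^j(\tau)\le x\}-\mathbb P\{\hat S^j(\tau)-S^j(\tau)\le x\}\big|\xrightarrow{\mathbb P}0$$
*if and only if $L^j\in\mathrm{DAN}$.*

### 4.2 A bootstrap valid at every sample size

Put $f=\sum_tw_t1\{T>t\}\in[0,1]$ and
$$\Xi(\eta)=L^1(\eta)f+L^0(\eta)(1-f)-1 .$$
Then $\Xi(\eta)\ge-1$ and $\mathbb E\,\Xi=\Delta$.

For each $(k,s)$, fix a countable algebra that generates $\mathcal F^k_s$. List as $e_1(\eta),e_2(\eta),\dots$ all the functions $1_DV^k_s\{U^k_s-p^k_s(\eta)\}$, with $D$ in the corresponding algebra. Let $\zeta(\eta)\in\mathbb R^d$ have blocks
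$$\zeta^k(\eta)=\sum_sV^k_s\{U^k_s-p^k_s(\eta)\}\,Z^k_s\,1\{\|Z^k_s\|\le n^{1/3}\}.$$

For $n\ge3$, reserve $m=\lfloor n/\log n\rfloor$ patients as a pilot sample, with empirical measure $\mathbb P_m$. The other $N=n-m$ records, $O_1,\dots,O_N$, have empirical measure $\mathbb P_N$. Fix $\alpha\in(0,1)$ and let $K=\lceil\log n\rceil$.

**Step 1 (Augmentation).** Let $\tilde\eta$ be the pilot maximum likelihood estimator. For $a\in[-K,K]^K$, set
$$\Phi_a(\eta)=\Xi(\eta)-\sum_{l\le K}a_le_l(\eta)-b(a)^\top\zeta(\eta).$$
Here $b(a)$ solves the linear system $\mathbb P_m\nabla\Phi_a(\tilde\eta)=0$, and $b(a)=0$ if the system is singular. Let $\hat a$ be the least-norm minimizer of $\mathbb P_m[\Phi_a(\tilde\eta)^2]$. Then $\Phi=\Phi_{\hat a}$ is bounded below by $-B$, where
$$B=1+\|\hat a\|_1+3\tau n^{1/3}\|b(\hat a)\|.$$

**Step 2 (Plausible weights).** Let
$$\mathcal C=\{\eta:\ N\,\mathbb P_N[\ell^k(\tilde\eta)-\ell^k(\eta)]\le\log(3n/\alpha)\ \text{ for all }k\}.$$

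**Step 3 (Resampling).** Draw $(\pi_0,\dots,\pi_N)$ uniformly on the probability simplex, and put
$$R(\eta)=\sum_{i=1}^N\pi_i\Phi(O_i;\eta)-\pi_0B .$$
Let $\underline\Delta$ be the infimum over $\eta\in\mathcal C$ of the $\gamma$-quantile of $R(\eta)$ given the data, where $\gamma=\alpha(1-1/n)/2$. Exchanging the arms gives a lower bound for $-\Delta$. Its negative is $\overline\Delta$.

Each ingredient has a precedent.

- Step 1 uses augmentation (Robins et al., 1994), empirical variance minimization (Rubin and van der Laan, 2008) and orthogonalization (Chernozhukov et al., 2018). For known weights, Waudby-Smith et al. (2024) also use the pair $f,1-f$ and augmentations that are bounded below.
- Step 2 is the split likelihood ratio set of Wasserman et al. (2020), used in the manner of Berger and Boos (1994).
- Step 3 is the bound of Gaffke (2005), a Bayesian bootstrap with one added observation. Vlassis and Thomas (2026) proved its validity, and Ming et al. (2026) proved its efficiency for bounded means.

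The new point is that the search over $\mathcal C$ costs only $o_{\mathbb P}(r_n)$, even if the weights have no moment beyond the first.

Below, $\sigma^2_{\rm DR}$ is the variance of the usual doubly robust influence function of $\Delta$ at the true nuisance functions (Bang and Robins, 2005; see Wanis et al., 2024, for grace periods). It is written out in Appendix B.1.

**Theorem 5.**

1. *For every $n\ge3$, every $\tau$ and every law satisfying Assumption 2,*
$$\mathbb P(\underline\Delta\le\Delta\le\overline\Delta)\ge1-\alpha .$$
2. *If Assumption 3 also holds and $\mathbb E[V^k_s\|Z^k_s\|^3]<\infty$ for all $k,s$, then both endpoints equal $\Delta+O_{\mathbb P}(r_n)$.*
3. *If moreover $L^0$ and $L^1$ are square integrable, then*
$$\sqrt n\,(\overline\Delta-\underline\Delta)\xrightarrow{\mathbb P}2z_{1-\alpha/2}\,\sigma_\star,\qquad\text{where }\ \sigma_\star\le\min(\sigma_\Delta,\sigma_{\rm DR})$$
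*and $z_{1-\alpha/2}$ is the standard normal quantile.*

The order $r_n$ cannot be improved, even at a single law.

**Proposition 6.** *Let $\mathbb P$ satisfy Assumption 2, with all conditional event probabilities in $[\kappa,1-\kappa]$ for some $\kappa>0$. Suppose that $w_\tau>0$ and that $L^0L^1=0$ on $\{T\ge\tau\}$. For every $\varepsilon>0$ there is $c>0$ with the following property. For all $n$, any interval with the coverage guarantee of Theorem 5.1 has length at least $c\,r_n$ with $\mathbb P$-probability at least $1-2\alpha-\varepsilon$.*

The condition on $L^0L^1$ says that nobody follows both strategies through the last visit. The proofs are in Appendix B.

## 5 Examples

**Example 1 (An unbounded covariate).** Take $\tau=1$, no natural censoring and $0<h_1<1$. Let $X_0$ be exponential with rate $\beta$, and let the adherence probability be $1/(1+e^{X_0})$. Then $\mathbb Q(L>x)=(x-1)^{-\beta}$ for $x\ge2$, which gives:

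| Tail | Order of $r_n$ | Usual bootstrap |
|---|---|---|
| $\beta>1$ | $n^{-1/2}$ | consistent |
| $\beta=1$ | $(\log n/n)^{1/2}$ | consistent |
| $\beta<1$ | $n^{-\beta/(1+\beta)}$ | inconsistent |

Strict positivity fails in all three rows, and the weight has infinite variance in the last two. The moment condition of Theorem 5.2 holds in all three.

**Example 2 (A grace period on a fine grid).** Suppose untreated patients initiate with probability $1/k$ at each visit, where $k\ge2$, and there is no natural censoring. The strategy allows $k$ free visits and then forces initiation. Under $\mathbb Q^\circ$, the weight is $k$ with probability $(1-1/k)^k\ge1/4$, and is one otherwise. Hence $r_n^\circ\asymp\min(1,\sqrt{k/n})$. CCW is uniformly consistent if $k=o(n)$, and otherwise no estimator is.

## 6 Discussion

Large weights affect the usual guarantees at different thresholds. Consistency needs no tail condition, the bootstrap needs normal attraction, and the root-$n$ rate needs a finite variance. Valid intervals of optimal order exist in all these regimes.

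Some limits remain. The results on fitted weights require a correct weight model, and their asymptotic parts keep the horizon and the dimension fixed. The converse in Theorem 4 concerns one arm, because shared clones can cancel in a contrast. The infimum in Step 3 is a $d$-dimensional optimization whose computational cost we have not studied.

## A Appendix to Section 3

### A.1 Known weights

Put
$$\bar L_s=\mathbb P_nL_s,\qquad \hat F(t)=\mathbb P_n[L1\{T\le t\}],\qquad \hat c_{s,t}=\hat h_s\prod_{s<u\le t}(1-\hat h_u).$$
The $\hat c_{s,t}$ are nonnegative, and $\sum_{s\le t}\hat c_{s,t}=1-\hat S(t)\le1$. The next identity extends the weighted-average form of the Kaplan–Meier estimator (Satten and Datta, 2001).

**Lemma 7.** *For known or fitted weights,*
$$\hat S(t)=1-\hat F(t)+\sum_{s\le t}\hat c_{s,t}(\bar L_s-1).$$

*Proof.* Weights are frozen after the event, so the denominator in (2) is $\bar L_s-\hat F(s-1)$. Hence
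$$\hat F(s)-\hat F(s-1)=\hat h_s\{\bar L_s-\hat F(s-1)\},$$
also when this denominator vanishes. The quantity $\epsilon_s=\hat S(s)-1+\hat F(s)$ therefore satisfies $\epsilon_0=0$ and $\epsilon_s=(1-\hat h_s)\epsilon_{s-1}+\hat h_s(\bar L_s-1)$. Iterating gives the identity. ∎

*Proof of Theorem 1, part 1.* By Lemma 7,
$$\max_t|\hat S(t)-S(t)|\le\max_t|\hat F(t)-F(t)|+\max_s|\bar L_s-1| .$$
Split $L$ according to whether $L\le M_n$. By (1), $\mathbb E|\bar L_\tau-1|\le r_n+2r_n$. Doob's inequality shows that the second maximum exceeds $xr_n/2$ with probability at most $6/x$.

In the first maximum, the part with $L>M_n$ has mean at most $2r_n$. For the other part, symmetrize with independent signs, order the patients by $T_i$, and apply Doob's $L^2$ inequality given the data. The resulting mean is at most $4(\mathbb E[L^2;L\le M_n]/n)^{1/2}\le4r_n$. So the first maximum exceeds $xr_n/2$ with probability at most $12/x$.

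*Part 2.* Any $\mathbb P\in\mathcal P$ can be generated from a trajectory with law $\mathbb P^\circ$ and independent uniform variables that decide the events. Its weight is then the martingale $(L^\circ_t)$ stopped at $T\wedge\tau$.

The convex function $y^2/(y+M)$ lies between $\frac12y\min(1,y/M)$ and $y\min(1,y/M)$. With $M=2nr_n^\circ$, Jensen's inequality gives
$$\mathbb E[L\min(1,L/M)]\le2\,\mathbb E[L^\circ\min(1,L^\circ/M)]\le2r_n^\circ .$$
Thus $r_n\le2r_n^\circ$.

For the lower bound, let $\delta=\frac18\min\{1,L/(nr_n^\circ)\}$, which is determined before $Y_\tau$. Let $\mathbb P_\pm$ have no events before $\tau$, and event probability $\frac12\pm\delta$ at $\tau$. Their values of $S(\tau)$ differ by $2\mathbb E^\circ[L\delta]=r_n^\circ/4$. By (1),
$$\mathrm{KL}(\mathbb P_+,\mathbb P_-)\le\mathbb E^\circ\frac{4\delta^2}{1/4-\delta^2}\le\frac4{15n}.$$
Pinsker's inequality bounds the total variation distance between the two samples by $\sqrt{2/15}<0.4$. The two error probabilities therefore sum to at least $0.6$. ∎

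*Proof of Corollary 2.* By Theorem 1, the first two statements are equivalent to $r_n^\circ\to0$. Since $\mathbb E_{\mathbb Q^\circ}\min(1,L/n)\le r_n^\circ$, this implies the third. Conversely, the third gives $\mathbb E_{\mathbb Q^\circ}\min\{1,L/(nr)\}\to0$ for every $r>0$, so eventually $r_n^\circ\le r$. ∎

### A.2 Fitted weights

Fix an arm $j$ and drop its superscript. Stochastic orders refer to the joint law of the data and the resampling. Constants $C$ do not depend on $n$.

**Splitting the weights.** Let $\Lambda=\sum_{s=1}^\tau L_s$. For a level $M$, put
$$\Lambda'=\sum_s\mathbb E[L1\{L\le M\}\mid\mathcal G_s],\qquad \Lambda''=\Lambda-\Lambda'.$$
Both are nonnegative, and
$$\Lambda'\le\tau M,\qquad\|\Lambda'\|_2\le\tau\,\mathbb E[L^2;L\le M]^{1/2},\qquad\mathbb E\Lambda''=\tau\,\mathbb E[L;L>M]. \tag{3}$$
Any $y$ with $|y|\le C\Lambda$ splits in the same proportions. Take $M=M_n$ and use $\mathbb P_n\Lambda''^2\le n(\mathbb P_n\Lambda'')^2$. Then (1) gives
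$$\mathbb P_ny-\mathbb Ey=O_{\mathbb P}(r_n),\qquad\mathbb P_n\Lambda^2=O_{\mathbb P}(\sigma_n^2). \tag{4}$$

**Smoothness.** For the logistic link, $\log g$ and $\log(1-g)$ are concave, and their first three derivatives are bounded. For $g(z)=\exp(-e^z)$, the same is true of $\log(1-g)$, whose derivative is $x/(e^x-1)$ at $x=e^z$. The remaining function, $\log g=-e^z$, is concave. It enters the likelihood through $Ue^z$, whose conditional moments $x^pe^{-x}$ at $\eta_0$ are bounded.

Let $\beta^k_s=U^k_s\exp(Z_s^{k\top}\eta^k_0)$ for the second link and $\beta_s^k=0$ for the first. For a large constant $C_0$, put
$$G=1+C_0\sum_{k,s}V^k_s(1+\beta^k_s)\|Z^k_s\| .$$
Then $G$ has as many moments as the features. When $G\|\eta-\eta_0\|\le1$, the $i$-th derivative of any sum of a patient's log-likelihood terms has norm at most $G^i$, for $i=1,2,3$. Where it is nonzero, $L_s(\eta)$ is the exponential of minus such a sum. In the same range, therefore,
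$$\|\nabla^iL_s(\eta)\|\le CL_sG^i,\qquad i=0,1,2. \tag{5}$$

Write $\dot\ell^k$ for the score at $\eta_0$. It is a sum of martingale differences, so $I_k=\mathbb E\dot\ell^k\dot\ell^{k\top}=-\mathbb E\nabla^2\ell^k$. This matrix is positive definite by Assumption 3.

Let $\mathbb M$ be $\mathbb P_n$ or its bootstrap version $\mathbb P_n^*$, and suppose $t_n\max_iG_i=o_{\mathbb P}(1)$. On the ball of radius $t_n$ around $\eta_0$, the Hessian of $\mathbb M\ell^k$ differs from its value at $\eta_0$ by at most $t_n\max_iG_i\,\mathbb MG^2=o_{\mathbb P}(1)$. Uniformly in $\|u\|\le t_n$,
$$\mathbb M[\ell^k(\eta^k_0+u)-\ell^k(\eta^k_0)]=u^\top\mathbb M\dot\ell^k-\tfrac12u^\top\{I_k+o_{\mathbb P}(1)\}u . \tag{6}$$
We have $\max_iG_i=o_{\mathbb P}(\sqrt n)$ and $\mathbb M\dot\ell^k=O_{\mathbb P}(n^{-1/2})$. By concavity, the maximizer $\eta_{\mathbb M}$ exists and is unique with probability tending to one, and
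$$\eta^k_{\mathbb M}-\eta_0^k=I_k^{-1}\mathbb M\dot\ell^k+o_{\mathbb P}(n^{-1/2}). \tag{7}$$

**Linearization.** Let $\Pi_k$ be the $L^2$ projection on the coordinates of $\dot\ell^k$, and let $J_jy=y-\mathbb Ey-\Pi_jy-\Pi_Cy$. With $c_{s,t}=h_s\prod_{s<u\le t}(1-h_u)$, define
$$\phi_t=\sum_{s\le t}c_{s,t}L_s-L1\{T\le t\},\qquad \psi_t=\begin{cases}J_j\phi_t&\text{if }\mathbb EL^2<\infty,\\ \phi_t&\text{otherwise.}\end{cases}$$
Since $\sum_{s\le t}c_{s,t}=F(t)$, we have $\mathbb E\phi_t=0$ and $|\phi_t|\le\Lambda$.

**Lemma 8.** *Under Assumptions 2 and 3,*
$$\hat S(t)-S(t)=\mathbb P_n\psi_t+o_{\mathbb P}(r_n),\qquad \hat S^*(t)-\hat S(t)=(\mathbb P_n^*-\mathbb P_n)\psi_t+o_{\mathbb P}(r_n).$$
*If $\mathbb EL^2=\infty$, the second remainder is $o_{\mathbb P}(\rho_n/\sqrt n)$ for any $\rho_n\to\infty$ such that $\mathbb P_n\Lambda^2=O_{\mathbb P}(\rho_n^2)$. This last implication also holds along subsequences, and conditionally on data events of probability at least $1/4$.*

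*Proof.* By (4), the choice $\rho_n=\sigma_n$ covers the first two claims. In all cases $\mathbb M\Lambda^2=O_{\mathbb P}(\rho_n^2)$, because $\mathbb E^*\mathbb P_n^*\Lambda^2=\mathbb P_n\Lambda^2$.

Let $y(\eta)$ be $L_s(\eta)$ or $L(\eta)1\{T\le s\}$. By (5) and (7),
$$\mathbb My(\eta_{\mathbb M})=\mathbb My+(\mathbb M\nabla y)^\top(\eta_{\mathbb M}-\eta_0)+O_{\mathbb P}(n^{-1})\,\mathbb M[\Lambda G^2].$$
The last term is $o_{\mathbb P}(\rho_n/\sqrt n)$, since $\mathbb M[\Lambda G^2]\le\max_iG_i\,(\mathbb M\Lambda^2\,\mathbb MG^2)^{1/2}$.

Suppose $\rho_n\to\infty$. For every $x$,
$$\mathbb M[\Lambda G]\le x\,\mathbb M\Lambda+(\mathbb M\Lambda^2\;\mathbb M[G^21\{G>x\}])^{1/2}.$$
Letting $n$ and then $x$ tend to infinity gives $\mathbb M[\Lambda G]=o_{\mathbb P}(\rho_n)$. So the middle term is also $o_{\mathbb P}(\rho_n/\sqrt n)$.

Suppose instead that $\mathbb EL^2<\infty$. Then $\Lambda G$ is integrable, and $\mathbb M\nabla_ky\to-\mathbb E[y\dot\ell^k]$ for $k\in\{j,C\}$. For $y=L_s$, this uses the fact that the score terms from time $s$ on have mean zero given $\mathcal G_s$. By (7), the middle term is $-\mathbb M(\Pi_jy+\Pi_Cy)+o_{\mathbb P}(n^{-1/2})$.

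With (4), these expansions show that $(\bar L_s,\hat F(s))_s$ is within $O_{\mathbb P}(r_n)$ of $(1,F(s))_s$. By the conditional Chebyshev inequality, its bootstrap version differs from it by $O_{\mathbb P}(\rho_n/\sqrt n)$, and in particular by $O_{\mathbb P}(r_n)$. Since $S(\tau-1)>0$, $\hat S(t)$ is a continuously differentiable function of this vector near its limit. Lemma 7 gives the derivative at the limit, and the delta method concludes.

Every $O_{\mathbb P}$ or $o_{\mathbb P}$ statement used here survives passing to a subsequence and conditioning on events of probability at least $1/4$. ∎

Theorem 3 follows from Lemma 8, using (4) when $\mathbb EL^2=\infty$ and Chebyshev's inequality otherwise.

## B Appendix to Section 4

### B.1 Influence functions

In this subsection the weights are square integrable. Let $\mathcal T_k$ be the closed span in $L^2$ of the functions $e_l$ of block $k$. It contains every square-integrable $\xi V^k_s(U^k_s-p^k_s)$ with $\xi$ measurable for $\mathcal F^k_s$. In particular, it contains the coordinates of $\dot\ell^k$.

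Fix an arm $j$. Reveal $X_0$, and then at each visit reveal $\Gamma^j_s$, $A_s$, $C_{s+1}$ and $(Y_{s+1},X_{s+1})$ in turn. Call this filtration $(\mathcal H_u)$. For $f$ as in Section 4.2, put
$$\mathcal L_u=\mathbb E[L\mid\mathcal H_u],\qquad \mu_u=\mathbb E_{\mathbb Q}[f\mid\mathcal H_u]\in[0,1].$$
The doubly robust influence function is
$$\chi^j=\mu_0-\mathbb E_{\mathbb Q}f+\sum_{u\ge1}\mathcal L_u(\mu_u-\mu_{u-1}),$$
and $\sigma_{\rm DR}=\|\chi^1-\chi^0\|_2$.

At a $\Gamma$ or $C$ step, the revealed variable is determined by the past under $\mathbb Q$, so the corresponding term of $\chi^j$ vanishes. At the other steps, $\mathcal L_u=\mathcal L_{u-1}$ and the term is a $\mathbb P$-martingale difference. Hence $\chi^j$, $\mathcal T_j$ and $\mathcal T_C$ are mutually orthogonal. Since $\mathcal L_u\ge1$ under $\mathbb Q$,
$$\|\chi^j\|_2^2=\operatorname{Var}\mu_0+\sum_u\mathbb E_{\mathbb Q}[\mathcal L_u(\mu_u-\mu_{u-1})^2]\ge\operatorname{Var}_{\mathbb Q}f .$$

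The nonzero increments of $\mathcal L$ have the form $\mathcal L_{u-1}V(U-p)/p$. Thus $L_s-1\in\mathcal T_j+\mathcal T_C$, and summation by parts gives
$$Lf-\mathbb E_{\mathbb Q}f-\chi^j=\sum_u\mu_{u-1}(\mathcal L_u-\mathcal L_{u-1})\in\mathcal T_j+\mathcal T_C .$$
We also have
$$\phi_t=L1\{T>t\}-S(t)+\sum_{s\le t}c_{s,t}(L_s-1)-(L-1).$$
It follows that
$$J_j(L^jf)\ \text{ and }\ \sum_tw_t\psi^j_t\ \text{ belong to }\ \chi^j+(\mathrm{Id}-\Pi_j)\mathcal T_j+(\mathrm{Id}-\Pi_C)\mathcal T_C . \tag{8}$$
Taking $w_\tau=1$ yields
$$\|\psi_\tau\|_2^2\ge S(\tau)\{1-S(\tau)\}. \tag{9}$$

Let $\psi_\Delta=\sum_tw_t(\psi^1_t-\psi^0_t)$ and $\sigma_\Delta=\|\psi_\Delta\|_2$. Let $\mathcal A$ be the closure of the affine space $\psi_\Delta+\sum_k(\mathrm{Id}-\Pi_k)\mathcal T_k$. Let $\psi_\star$ be its element of least norm, and let $\sigma_\star=\|\psi_\star\|_2$. By (8), $\mathcal A$ contains $\chi^1-\chi^0$. Therefore
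$$\sigma_\star\le\min(\sigma_\Delta,\sigma_{\rm DR}).$$

### B.2 Proof of Theorem 4

Let $\xi\ge0$ be integrable and not almost surely zero, and let $v(x)=\mathbb E[\xi^2;\xi\le x]$. We use the classical equivalences (Feller, 1971, Sections VIII.9 and XVII.5)
$$\xi\in\mathrm{DAN}\iff x^2\mathbb P(\xi>x)=o(v(x))\iff x\,\mathbb E[\xi;\xi>x]=o(v(x)). \tag{10}$$

**Sufficiency.** Suppose $L\in\mathrm{DAN}$. By (1) and (10), $\mathbb E[L;L>\varepsilon M_n]=o(r_n)$ for each $\varepsilon\in(0,1)$. The same then holds for some sequence $\varepsilon_n\to0$.

If $\mathbb EL^2=\infty$, split $\psi_t$ by (3) at level $\varepsilon_nM_n$. Otherwise, truncate the square-integrable function $\psi_t$ at $\varepsilon_n\sqrt n$, with $\varepsilon_n\to0$ slowly. Combining the two arms gives
$$\frac{1}{nr_n}\sum_tw_t(\psi^1_t-\psi^0_t)=u_n+u_n',$$
where
$$\|u_n\|_\infty\to0,\qquad\nu_n^2:=n\mathbb Eu_n^2=O(1),\qquad n\mathbb E|u_n'|\to0 .$$

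The sums of $u_n'$ over the sample and over the resample vanish in $L^1$, and $n\mathbb Eu_n=-n\mathbb Eu_n'\to0$. The variance of $n\mathbb P_nu_n^2$ is at most $\|u_n\|_\infty^2\nu_n^2\to0$, and $n(\mathbb P_nu_n)^2=o_{\mathbb P}(1)$. So the bootstrap variance of the sum of $u_n$ is $\nu_n^2+o_{\mathbb P}(1)$.

Apply Lindeberg's theorem along subsequences on which $\nu_n$ converges, both unconditionally and given the data. With Lemma 8, this proves part 1. For square-integrable weights, the usual and bootstrap central limit theorems for the mean of $\psi_\Delta$ give the constant $\sigma_\Delta$.

The same argument applies to one arm. To obtain uniform convergence of the distribution functions in part 2, it remains to show that $\liminf\nu_n>0$. When $\mathbb EL^2<\infty$, this follows from (9). Otherwise we use
$$|\phi_\tau|\ge\kappa_0\Lambda,\qquad\kappa_0=\min\{S(\tau)/\tau,\ \min_sc_{s,\tau}\}>0 . \tag{11}$$

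To prove (11), suppose first that $L1\{T\le\tau\}>0$. Natural weights then satisfy $L_s\le L$ for all $s$, so $\phi_\tau\le-S(\tau)L\le-S(\tau)\Lambda/\tau$. In the other case, $\phi_\tau=\sum_sc_{s,\tau}L_s\ge\kappa_0\Lambda$.

The definition of $r_n$ and the choice of $\varepsilon_n$ give $n\mathbb E[L^2;L\le\varepsilon_nM_n]/M_n^2\to1$. By (11) and Chebyshev's inequality,
$$\nu_n^2+o_{\mathbb P}(1)=\frac{n\mathbb P_n\phi_\tau^2}{M_n^2}\ge\kappa_0^2\,\frac{n\mathbb P_n[L^21\{L\le\varepsilon_nM_n\}]}{M_n^2}=\kappa_0^2+o_{\mathbb P}(1).$$

**Necessity.** Suppose $L\notin\mathrm{DAN}$. In particular, $\mathbb EL^2=\infty$.

*Step 1: $\Lambda\notin\mathrm{DAN}$.* Put
$$K_\xi(x)=\mathbb E[\xi\min(\xi,x)]=v(x)+x\mathbb E[\xi;\xi>x].$$
By (10), $\xi\in\mathrm{DAN}$ if and only if $x\mathbb E[\xi;\xi>x]=o(K_\xi(x))$. The convexity argument in the proof of Theorem 1 gives $K_{L_s}\le2K_L$. Since $\Lambda\le\tau\max_sL_s$, we get $K_\Lambda\le2\tau^3K_L$. As $L\le\Lambda$, membership of $\Lambda$ in DAN would imply that of $L$.

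*Step 2: a bad scale.* Let $p(x)=\mathbb P(\Lambda>x)$, $\tilde v(x)=\mathbb E[\Lambda^2;\Lambda\le x]/x^2$ and $u=p+\tilde v$. We claim that, for some $c>0$ and along a sequence $x\to\infty$,
$$\mathbb P(x<\Lambda\le2x)\ge c\,u(x). \tag{12}$$
Suppose not, so that the left side is $o(u(x))$. By Step 1 and (10), there are $A\ge1$ and arbitrarily large $x$ with $\tilde v(x)\le Ap(x)$. For any such $x$ that is large enough, $\mathbb P(x<\Lambda\le2x)\le p(x)/4$. Hence
$$p(2x)\ge\tfrac34p(x),\qquad\tilde v(2x)\le\tfrac14\tilde v(x)+\tfrac14p(x)\le Ap(2x).$$
By induction, $p(2^ix)\ge(3/4)^ip(x)>0$ for all $i$. This contradicts Markov's inequality, and (12) follows.

*Step 3: the bootstrap law stays random.* Along the sequence in (12), set $n=\lfloor1/u(x)\rfloor$. Condition on $\{\max_i\Lambda_i\le2x\}$, which has probability at least $(1-1/n)^n\ge1/4$. The records remain i.i.d., and $\sum_i\Lambda_i^2/x^2$ has conditional mean at most $8$.

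Lemma 8 applies with $\rho_n^2=x^2/n\ge\mathbb E[\min(\Lambda,x)^2]\to\infty$. Writing $y=\phi_\tau/x\in[-2,2]$, we obtain
$$\frac nx\{\hat S^*(\tau)-\hat S(\tau)\}=n(\mathbb P_n^*-\mathbb P_n)y+o_{\mathbb P}(1). \tag{13}$$

The leading term has bootstrap variance $O_{\mathbb P}(1)$, so the bootstrap laws of (13) are tight in probability. Its characteristic function at $1$ has modulus $|\mathbb P_ne^{\mathrm iy}|^n$. Put $\Theta_n=\sum_i(1-\cos y_i)$. Then
$$|\mathbb P_ne^{\mathrm iy}|^2=(1-\Theta_n/n)^2+(\mathbb P_n\sin y)^2,\qquad n(\mathbb P_n\sin y)^2\le(\mathbb P_n\Lambda)^2/\rho_n^2=o_{\mathbb P}(1).$$
Since $\mathbb E\Theta_n\le4$, the modulus equals $e^{-\Theta_n}+o_{\mathbb P}(1)$.

Suppose that the bootstrap were consistent. The bootstrap distribution function of (13) would then be uniformly within $o_{\mathbb P}(1)$ of a deterministic one. By tightness, $e^{-\Theta_n}$ would be within $o_{\mathbb P}(1)$ of a deterministic number. Hence $\Theta_n-\Theta_n'\to0$ in probability for an independent copy $\Theta_n'$.

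The variable $\Theta_n$ is a sum of independent terms in $[0,2]$ and has bounded mean, so its fourth moments are bounded. Thus $\operatorname{Var}\Theta_n\to0$. But (11) and (12) give
$$\operatorname{Var}\Theta_n\ge(1-\cos\kappa_0)^2\,n\,\mathbb P(x<\Lambda\le2x)-\frac{16}n\ge\frac c2(1-\cos\kappa_0)^2-\frac{16}n .$$
This is a contradiction. ∎

### B.3 Proof of Theorem 5

**Coverage.** We use the following theorem, conjectured by Gaffke (2005) and proved by Vlassis and Thomas (2026).

> Let $\xi_1,\dots,\xi_N$ be independent nonnegative variables with means at most $\mu$. Let $(\pi_0,\dots,\pi_N)$ be uniform on the simplex and independent of them. Then $\mathsf p=\mathbb P(\sum_{i\ge1}\pi_i\xi_i\le\mu\mid\xi_1,\dots,\xi_N)$ satisfies $\mathbb P(\mathsf p\le\gamma)\le\gamma$ for all $\gamma\in(0,1)$.

Condition on the pilot sample. At $\eta_0$, the augmentation terms are bounded and have mean zero. The variables $\Phi(O_i;\eta_0)+B$ are therefore i.i.d. and nonnegative, with mean $\Delta+B$.

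If the $\gamma$-quantile of $R(\eta_0)$ exceeds $\Delta$, then $\mathsf p<\gamma$ for these variables. This has probability at most $\gamma$. The same holds with the arms exchanged.

For each block, $\exp\{N\mathbb P_N[\ell^k(\tilde\eta)-\ell^k(\eta_0)]\}$ is a product of successive conditional likelihood ratios, so it has mean one. Markov's inequality gives $\mathbb P(\eta_0\notin\mathcal C)\le\alpha/n$. The total error probability is at most $2\gamma+\alpha/n=\alpha$. This proves part 1.

**Notation for parts 2 and 3.** Write $\tilde O(\cdot)$ for $O_{\mathbb P}(\cdot)$ up to a power of $\log n$. Now let $\Lambda=1+\Lambda^0+\Lambda^1$ and $\sigma_n=\sqrt n\,r_n$. By (3), $\Lambda$ is the sum of a part with $L^2$ norm $O(\sigma_n)$ and a part with $L^1$ norm $O(r_n)$.

Since $\mathbb EG^3<\infty$, the event $\max_iG_i\le n^{1/3}$ has probability tending to one. On this event, the indicator in the definition of $\zeta$ has no effect on any record, so we remove it.

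Let $\mathbb P_\pi=\sum_{i\ge1}\pi_i\delta_{O_i}$. We have $\mathbb E\pi_i=1/(N+1)$ and $\mathbb E\pi_i^2\le2/N^2$. For any $y$ that is fixed given the pilot sample, it follows that
$$\mathbb E|\mathbb P_\pi y-\mathbb Ey|\le\min\{2\|y\|_1,\ 3\|y\|_2/\sqrt N\}. \tag{14}$$
For deterministic $y$, the same bound holds for $\mathbb P_m$ with $m$ in place of $N$. Below, $\mathbb M$ is $\mathbb P_m$ or $\mathbb P_\pi$. As in (4), $\mathbb M\Lambda^2=O_{\mathbb P}(\sigma_n^2)$.

*Step 1: localization.* By (7) for the pilot sample, $\tilde\eta-\eta_0=O_{\mathbb P}(\delta_n)$, where $\delta_n=\sqrt{\log n/n}$. By (6), every $\eta\in\mathcal C$ satisfies
$$N\mathbb P_N[\ell^k(\eta)-\ell^k(\eta_0)]\ge-O_{\mathbb P}(\log n).$$
On the sphere of radius $A\delta_n$, (6) bounds the left side above by $-cA^2\log n$ with probability tending to one, where $c>0$ does not depend on $A$. Concavity extends this bound outside the sphere. Therefore
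$$\sup_{\eta\in\mathcal C}\|\eta-\eta_0\|=O_{\mathbb P}(\delta_n).$$
Let $\mathcal B$ be the smallest ball around $\eta_0$ that contains $\mathcal C$. It contains $\tilde\eta$.

*Step 2: concentration.* For deterministic functions $y$, we claim
$$|y|\le CG^2\ \Rightarrow\ \mathbb My-\mathbb Ey=\tilde O(n^{-1/6}), \tag{15}$$
$$|y|\le C\Lambda G\ \Rightarrow\ \mathbb My-\mathbb E[y;G\le n^{1/3}]=\tilde O(\sigma_nn^{-1/6}). \tag{16}$$
On the sample, $y$ equals $y1\{G\le n^{1/3}\}$. This function is bounded by $Cn^{1/3}G$ in the first case and by $Cn^{1/3}\Lambda$ in the second. Apply (14), after splitting $\Lambda$ in the second case.

Since $\|G1\{G>n^{1/3}\}\|_2=O(n^{-1/6})$, the Cauchy–Schwarz inequality removes the truncation from the mean in (15). It does so in (16) as well when $\Lambda\in L^2$. These bounds come from $L^1$ estimates on one common event, so they hold uniformly over $O(K^2)$ functions.

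*Step 3: the search over $\mathcal C$ is negligible.* Both links have bounded first and second derivatives, and $g_k'$ has constant sign. Hence $\mathbb P_m\nabla\zeta(\tilde\eta)$ converges to the invertible matrix with blocks $-\mathbb E\sum_sV^k_sg_k'Z^k_sZ_s^{k\top}$. By (5) and the Cauchy–Schwarz inequality,
$$\|b(0)\|=O_{\mathbb P}(\sigma_n),\qquad\sup_a\|b(a)\|=O_{\mathbb P}(\sigma_n+K^2).$$
In particular, $\pi_0B=\tilde O(\sigma_nn^{-2/3})=o_{\mathbb P}(r_n)$.

Put $H=C\{\Lambda+(K^2+\sup_a\|b(a)\|)G\}$, so that $\mathbb MH^2=\tilde O(\sigma_n^2)$. With probability tending to one, every record satisfies $\|\nabla^i\Phi_a(\eta)\|\le HG^i$ for $i\le2$, all $a$ and all $\eta\in\mathcal B$. Moreover,
$$\mathbb M[HG^2]=\tilde O(\sigma_nn^{1/3}),\qquad\mathbb M[H^2G]=\tilde O(\sigma_n^2n^{1/3}).$$
The mean value theorem gives, uniformly in $a$ and $\eta\in\mathcal B$,
$$\mathbb M\nabla\Phi_a(\eta)-\mathbb M\nabla\Phi_a=\tilde O(\sigma_nn^{-1/6}),\qquad\mathbb M[\Phi_a(\eta)^2]-\mathbb M\Phi_a^2=\tilde O(\sigma_n^2n^{-1/6}). \tag{17}$$

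Apply (16) to $\nabla\Xi$, and (15) to $\nabla e_l$ and $\nabla\zeta$. This gives $(\mathbb P_\pi-\mathbb P_m)\nabla\Phi=\tilde O(\sigma_nn^{-1/6})$. By construction, $\mathbb P_m\nabla\Phi(\tilde\eta)=0$. Together with (17), these facts yield
$$\sup_{\eta\in\mathcal B}\|\mathbb P_\pi\nabla\Phi(\eta)\|=\tilde O(\sigma_nn^{-1/6}).$$
Multiplying by the radius of $\mathcal B$, we conclude that
$$\sup_{\eta\in\mathcal C}|R(\eta)-\mathbb P_\pi\Phi|=o_{\mathbb P}(r_n). \tag{18}$$

*Step 4: the rate.* By (17) and the optimality of $\hat a$,
$$\mathbb P_m\Phi^2\le\mathbb P_m\Phi_0^2+o_{\mathbb P}(\sigma_n^2)=O_{\mathbb P}(\sigma_n^2).$$
Thus $\xi=\Xi-\Phi$ satisfies $\mathbb P_m\xi^2=O_{\mathbb P}(\sigma_n^2)$. Apply (15) to the pairwise products of the $e_l$ and the coordinates of $\zeta$. It follows that $\|\xi\|_2=O_{\mathbb P}(\sigma_n)$, where the norm is taken with the pilot sample fixed.

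Now apply (14) to $\xi$ and to the two parts of $\Xi$. We get $\mathbb P_\pi\Phi-\Delta=O_{\mathbb P}(r_n)$. By (18), $\sup_{\mathcal C}|R(\eta)-\Delta|=O_{\mathbb P}(r_n)$. Since $\gamma\to\alpha/2$, Markov's inequality for the conditional probabilities transfers this bound to the conditional quantiles. This proves part 2.

*Step 5: the constant.* Suppose $\Lambda\in L^2$. For a finitely supported $a$, let $\Phi_a^\infty$ be $\Phi_a$ with $b(a)$ replaced by the solution $b^\infty(a)$ of $\mathbb E\nabla\Phi^\infty_a=0$. We first show that the functions $\Phi_a^\infty-\Delta$ form a dense subset of $\mathcal A$.

Write $\Phi_a^\infty=\Xi-\sum_k\xi^k$, where $\xi^k\in\mathcal T_k$ collects the terms of block $k$. Put $\Xi^1=L^1f$, $\Xi^0=L^0(1-f)$ and $\Xi^C=\Xi^0+\Xi^1$. Direct differentiation gives
$$\mathbb E\nabla_k\Xi=-\mathbb E[\Xi^k\dot\ell^k],\qquad\mathbb E\nabla_k\xi^k=-\mathbb E[\xi^k\dot\ell^k].$$
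So the equation for $b^\infty(a)$ says that $\Pi_k\xi^k=\Pi_k\Xi^k$ for each $k$. Under this constraint,
$$\Xi-\Delta-\sum_k\xi^k=J_1(L^1f)-J_0(L^0f)+J_0L^0-\sum_k(\mathrm{Id}-\Pi_k)\xi^k .$$
This lies in $\mathcal A$, by (8) and because $L^0-1\in\mathcal T_0+\mathcal T_C$.

As the $\xi^k$ range over all elements of $\mathcal T_k$ that satisfy the constraint, the right side ranges over a dense subset of $\mathcal A$. Each such $\xi^k$ is an $L^2$ limit of finite combinations of the $e_l$. Along these approximations, the correction $b^\infty(a)$ tends to zero. This proves density.

By (15)–(17), $b(a)-b^\infty(a)=\tilde O(n^{-1/6})$ uniformly in $a\in[-K,K]^K$. Expand the square of $\Phi_a$. Use the law of large numbers for $\Xi^2$, and (15)–(16) for all other products. With (17), this gives
$$\sup_a\big|\mathbb P_m[\Phi_a(\tilde\eta)^2]-\Delta^2-\|\Phi_a^\infty-\Delta\|_2^2\big|=o_{\mathbb P}(1).$$
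Since $K\to\infty$, density implies $\|\Phi^\infty_{\hat a}-\Delta\|_2\to\sigma_\star$ in probability. Every $\psi\in\mathcal A$ satisfies $\|\psi-\psi_\star\|_2^2=\|\psi\|_2^2-\sigma_\star^2$. Hence $\|\Phi-\Delta-\psi_\star\|_2=o_{\mathbb P}(1)$. By (14) and (18),
$$\sup_{\eta\in\mathcal C}|R(\eta)-\Delta-\mathbb P_\pi\psi_\star|=o_{\mathbb P}(n^{-1/2}).$$

The measure $\mathbb P_\pi/(1-\pi_0)$ is the Bayesian bootstrap measure, and $\pi_0=O_{\mathbb P}(1/n)$. By the Bayesian bootstrap central limit theorem for a square-integrable function (Lo, 1987), the conditional law of $\sqrt N(\mathbb P_\pi-\mathbb P_N)\psi_\star$ converges to $\mathcal N(0,\sigma_\star^2)$. Since $N/n\to1$,
$$\underline\Delta=\Delta+\mathbb P_N\psi_\star-z_{1-\alpha/2}\,\sigma_\star/\sqrt n+o_{\mathbb P}(n^{-1/2}).$$
Exchanging the arms replaces $\mathcal A$ by $-\mathcal A$ and $\psi_\star$ by $-\psi_\star$. So $\overline\Delta$ has the same expansion with a plus sign before $z_{1-\alpha/2}$. This proves part 3. ∎

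### B.4 Proof of Proposition 6

Choose $j$ with $r_n^j=r_n$, and let $0<c_1\le\kappa$. Define $\mathbb P'$ by adding
$$\delta=c_1\min(1,L^j/M_n^j)\,1\{T\ge\tau\}$$
to the event probability at time $\tau$. Then $\mathbb P'$ satisfies Assumption 2. By (1),
$$\mathrm{KL}(\mathbb P',\mathbb P)\le \frac{c_1^2}{n\kappa(1-\kappa)}.$$
For small $c_1$, the two samples are therefore within total variation distance $\varepsilon$.

The other arm is unchanged because $L^{1-j}\delta=0$. So $\Delta$ moves by $w_\tau\mathbb E_{\mathbb Q^j}\delta$.

Under $\mathbb Q^j$, generate the event-free trajectory first and the events afterwards. The event-free weight is at least $L^j$, with equality on $\{T\ge\tau\}$. Given the trajectory, this event has probability at least $\kappa^{\tau-1}$. Therefore $\mathbb E_{\mathbb Q^j}\delta\ge c_1\kappa^{\tau-1}r_n$.

An interval that is valid under both laws contains both values of $\Delta$ with $\mathbb P$-probability at least $1-2\alpha-\varepsilon$. The result follows with $c=w_\tau c_1\kappa^{\tau-1}$. ∎
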